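# Oblivious Transfer from Sufficiently Accurate Differentially Private Inner Product: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haitner, Mazor, Silbak, Tsfadia and Yan [CRYPTO '25] showed that a computationally differentially private two-party protocol for the inner product over $\{-1,1\}^n\times\{-1,1\}^n$ implies oblivious transfer if, with high probability, its error is a small enough multiple of $n^{1/6}$. Their proof builds a weak erasure channel, using a prediction lemma, a reconstruction theorem and Goldreich–Levin decoding. It then applies Wullschleger's amplification theorem.

We keep the amplification theorem and replace the other three tools with one short consequence of Bessel's inequality, which gives the security of both parties. The simpler proof also has better parameters. Oblivious transfer follows from any efficient $(\varepsilon,n^{-1/2})$-computationally differentially private protocol whose error is at most $\ell$ with probability $0.99$, where $\ell$ is an efficiently computable integer with $1\le \ell\le 10^{-6}e^{-3\varepsilon/2}n^{1/4}$.

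**Keywords:** differential privacy; inner product; oblivious transfer

## 1 Introduction

Differential privacy [DMNS06] limits the effect that a single entry of a database may have on anything an observer sees.

**Definition 1.1 (Differential privacy (DP)).** A mechanism $\mathsf M$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathsf D(\mathsf M(x))=1]\le e^{\varepsilon}\cdot\Pr[\mathsf D(\mathsf M(x'))=1]+\delta$$
whenever $\mathsf D$ is a distinguisher and the databases $x,x'$ agree in all entries but one.

In the two-party version, $\mathsf A$ holds $x$, $\mathsf B$ holds $y$, and the entire view of each party must be a DP function of the other's input. This requirement can be expensive. For $x,y\in\{-1,1\}^n$ and constant $\varepsilon$, a trusted curator can release $\langle x,y\rangle=\sum_i x_iy_i$ with constant error, whereas two parties must err by $\Omega(\sqrt n)$ when $\delta=o(1/n)$ [MMPRTV10, HMST22].

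The gap disappears under *computational* differential privacy (CDP) [BNO08, MPRV09], where only efficient distinguishers count, provided that oblivious transfer (OT) is available to emulate the curator. Haitner, Mazor, Silbak, Tsfadia and Yan [HMSTY25] proved a converse: CDP protocols with error sufficiently below $n^{1/6}$ imply OT. Their analysis treats the two parties by different methods, and one of these rests on the reconstruction theorem of Haitner, Mazor, Silbak and Tsfadia [HMST22].

**Question 1.2.** Is there an elementary reason why an accurate CDP inner-product protocol yields OT?

### 1.1 Our Result

We show that one elementary inequality accounts for the security of both parties.

**Theorem 1.3 (Main result, informal).** Let $\ell$ be an efficiently computable integer with $1\le\ell\le 10^{-6}e^{-3\varepsilon/2}n^{1/4}$. Suppose that an efficient $(\varepsilon,n^{-1/2})$-CDP protocol, run on uniform $x,y\in\{-1,1\}^n$, lets one party estimate $\langle x,y\rangle$ to within $\ell$ with probability at least $0.99$. Then OT exists.

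The reduction is uniform and black-box, and it has an information-theoretic counterpart. Theorem 1.3 contains the main theorem of [HMSTY25] (see Remark 5.5) and raises its exponent from $1/6$ to $1/4$.

**Comparison with [HMSTY25].** To our knowledge, the proof in [HMSTY25] is the only earlier one. Both proofs build a weak erasure channel and amplify it to semi-honest OT by the same generic theorem of Wullschleger (Theorem 4.5). Ours imports nothing else.

| Step | [HMSTY25] | This paper |
|---|---|---|
| $\mathsf B$'s security | A threshold predictor, with separate bounds on its success and its error | Lemma 6.3 |
| $\mathsf A$'s security | A reduction to the reconstruction theorem of [HMST22] | Lemma 6.3 again |
| From integers to bits | An intermediate "approximate" channel, rounding, and Goldreich–Levin [GL89] | The parity of the rounded value |

Much of the design is inherited. Splitting the inner product along a random subset is due to [HMST22]. Erasing by re-randomizing a few hidden coordinates, reducing to one coordinate by a hybrid argument, and rounding with a random offset are due to [HMSTY25]. That paper also uses the fact that a bounded function of many random bits is weakly correlated with most of them. Correlating an answer with one coordinate of a random query is a familiar step in reconstruction attacks, including that of [HMST22].

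The new step is to apply the privacy inequality directly to the *magnitude* of this correlation, and to observe that the resulting bound protects both parties.

### 1.2 Open Questions

Errors between $n^{1/4}$ and $\sqrt n$ are not covered, because our analysis needs a parameter $k$ with $\ell^2\ll k\ll\sqrt n$. We also do not treat protocols that are accurate only with small probability. In both regimes, [HMST22] obtain key agreement when the estimate is part of the transcript, and it is natural to ask for OT.

### 1.3 Paper Organization

Section 2 outlines the argument, Section 3 reviews related work, and Section 4 contains the definitions. Section 5 states the theorems and derives them from Lemma 5.2, which is proved in Section 6.

## 2 Proof Overview

In this section $\varepsilon$ is a constant. We aim for a *weak erasure channel*, in which $\mathsf A$ outputs a bit and $\mathsf B$, with equal probabilities, either learns that bit or outputs $\bot$. In the second case the bit should be hard for $\mathsf B$ to predict, and $\mathsf A$ should not know which case occurred.

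**The construction.** The parties run the inner-product protocol on random $x$ and $y$. Then $\mathsf B$ sends a copy $\widehat y$ of $y$ in which a random half of the entries are replaced by zeros, and $\mathsf A$ reveals $x$ at the zeros. This lets $\mathsf B$ turn his estimate of $\langle x,y\rangle$ into an estimate of $\langle x,\widehat y\rangle$. The bit of $\mathsf A$ is a square wave evaluated at $\langle x,\widehat y\rangle$. The wave changes sign every $L=100\ell$ steps, so $\mathsf B$ usually gets the bit right. To erase, $\mathsf B$ overwrites $k$ random entries of $\widehat y$ with random signs before sending it.

**The lemma.** Let $Z\in\{-1,1\}^m$ be private given a view $W$, let $S$ be a vector of $m$ random signs, and let $F(Z,W,S)$ be bounded and efficient. By Bessel's inequality, the correlation of $F$ with $S_i$ has magnitude $O(1/\sqrt m)$ on average over $i$. That magnitude is nonnegative and can be estimated efficiently, so it can serve as a distinguisher in Definition 1.1. Hence it remains $O(1/\sqrt m)$ *even when the entry $Z_i$ with the same index is flipped*.

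### 2.1 Why Erasures Are Hidden

Let $S$ specify which entries of $y$ are kept. When $y_i$ is flipped, the correlation with $S_i$ measures how well $\mathsf A$ can tell a wrong $i$-th entry from a zero. So one overwritten entry is noticed with advantage $O(1/\sqrt n)$, and $k$ of them with advantage $O(k/\sqrt n)$.

### 2.2 Why Erasures Erase

Let $S$ be the $k$ fresh signs, and let $Z$ be the matching entries of $x$. Flipping $Z_i$ moves $\langle Z,S\rangle$ by $2$, in a direction determined by $Z_iS_i$. The lemma then shows that a test based on $\mathsf B$'s view separates $\langle Z,S\rangle-2$ from $\langle Z,S\rangle+2$ with advantage only $O(1/\sqrt k)$. Since $L/4$ such shifts negate the square wave, $\mathsf B$ predicts it with advantage $O(\ell/\sqrt k)$.

Both advantages are small when $\ell^2\ll k\ll\sqrt n$.

## 3 Related Works

**Boolean functionalities.** Goyal, Mironov, Pandey and Sahai [GMPS13] showed that two-party DP is less accurate than centralized DP for non-trivial Boolean functions. For XOR, [GKMPS16] derived OT from sufficiently accurate CDP protocols, and [HMSS19] extended this to essentially every non-trivial accuracy.

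**Inner product.** The information-theoretic lower bound originates in [MMPRTV10], whose proof extracts randomness from Santha–Vazirani sources. The reconstruction theorem of [HMST22] is a constructive counterpart of that argument. Section 6.3 proves directly the form of unpredictability that OT needs.

**Other models.** This paper concerns classical protocols. With quantum communication and a restricted class of honest parties, constant error is achievable without computational assumptions [AK26].

## 4 Preliminaries

### 4.1 Notation

For $z\in\{-1,1\}^m$, the vector $z^{(i)}$ is $z$ with its $i$-th entry negated. For $H\subseteq[m]$, the vectors $z_H$ and $z_{-H}$ list the entries inside and outside $H$, in increasing order of index. We write $a\gets\mathcal S$ for a uniform sample, independent of everything chosen earlier. Algorithms are randomized and may sample uniformly from integer intervals.

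We treat two cases together.

- In the *information-theoretic case*, every algorithm is called **admissible**.
- In the *computational case*, all objects are indexed by a security parameter $\kappa$. The **admissible** algorithms are the non-uniform probabilistic polynomial-time (PPT) ones, and a bound on such an algorithm is asserted for all sufficiently large $\kappa$. The integers $n$ and $\ell$ are polynomially bounded and computable in time $\mathrm{poly}(\kappa)$.

### 4.2 Differentially Private Channels and Protocols

A *channel* is a joint distribution $((X,U),(Y,V))$. Each call draws a fresh sample, and gives the output $X$ and view $U$ to $\mathsf A$, and the output $Y$ and view $V$ to $\mathsf B$. Each view includes the corresponding output.

The channel is *uniform* if $X$ and $Y$ are independent and uniform in $\{-1,1\}^n$. We then write $U_{x,y}$ and $V_{x,y}$ for the views conditioned on $(X,Y)=(x,y)$.

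**Definition 4.1 (Privacy and accuracy).** A uniform channel is $(\varepsilon,\delta)$-*private* if, for every admissible $\mathsf D$ and all $x,y,i$,
$$\Pr[\mathsf D(U_{x,y^{(i)}})=1]\le e^\varepsilon\Pr[\mathsf D(U_{x,y})=1]+\delta,$$
$$\Pr[\mathsf D(V_{x^{(i)},y})=1]\le e^\varepsilon\Pr[\mathsf D(V_{x,y})=1]+\delta.$$
We say $(\varepsilon,\delta)$-DP in the information-theoretic case and $(\varepsilon,\delta)$-CDP in the computational case. The channel is $(\ell,\gamma)$-*accurate* if $V$ contains a designated estimate $\mathrm{out}(V)$ with $\Pr[|\mathrm{out}(V)-\langle X,Y\rangle|\le\ell]\ge\gamma$.

Running a two-party protocol honestly on $X,Y\gets\{-1,1\}^n$ defines a uniform channel, where $\mathsf B$ denotes a party that obtains the estimate. We call the protocol CDP, or accurate, if this channel is. This is the usual semi-honest, indistinguishability-based notion of CDP.

We use privacy only in the following averaged form.

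**Definition 4.2 (Private pair).** A pair of random variables $(Z,W)$ with $Z\in\{-1,1\}^m$ is $(\varepsilon,\delta)$-*private* if, for $I\gets[m]$ and every admissible $\mathsf T$ with outputs in $[0,1]$,
$$\mathrm E[\mathsf T(I,Z^{(I)},W)]\le e^\varepsilon\,\mathrm E[\mathsf T(I,Z,W)]+\delta.$$

**Proposition 4.3.** In an $(\varepsilon,\delta)$-private uniform channel, the pairs $(Y,U)$ and $(X,V)$ are $(\varepsilon,\delta)$-private.

*Proof.* Fix $(i,x,y)$ and consider the distinguisher that accepts $u$ with probability $\mathsf T(i,y,u)$. By Definition 4.1,
$$\mathrm E[\mathsf T(i,y,U_{x,y^{(i)}})]\le e^\varepsilon\,\mathrm E[\mathsf T(i,y,U_{x,y})]+\delta.$$
In the computational case this holds for all triples at once, since the worst triple can be given as advice. Now average over $(i,x,y)$, substituting $y\mapsto y^{(i)}$ on the left. The pair $(X,V)$ is symmetric. ∎

### 4.3 Weak Erasure Channels and Oblivious Transfer

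OT means one-out-of-two oblivious transfer, with the standard simulation-based security.

**Definition 4.4 (Weak erasure channel (WEC)).** A channel $((O_A,V_A),(O_B,V_B))$ with $O_A\in\{-1,1\}$ and $O_B\in\{-1,1,\bot\}$ is an $(\alpha,p,q)$-WEC if it has the following properties.

- *Random erasure:* $\Pr[O_B=\bot]=1/2$.
- *Agreement:* $\Pr[O_A\ne O_B\mid O_B\ne\bot]\le\alpha$.
- *$\mathsf B$'s security:* every admissible $\mathsf D$ satisfies
$$\big|\Pr[\mathsf D(V_A)=1\mid O_B=\bot]-\Pr[\mathsf D(V_A)=1\mid O_B\ne\bot]\big|\le p.$$
- *$\mathsf A$'s security:* every admissible $\mathsf P$ satisfies $\Pr[\mathsf P(V_B)=O_A\mid O_B=\bot]\le(1+q)/2$.

A protocol without private inputs is a WEC if its outputs and views form one.

**Theorem 4.5 (Wullschleger [Wul07, Wul09]).** Let $\alpha,p,q\ge0$ be constants with $44(\alpha+p)<1-q$. There is an oracle-aided PPT protocol that is

1. a semi-honest statistically secure OT, when given an information-theoretic $(\alpha,p,q)$-WEC;
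2. a semi-honest computationally secure OT, when given a PPT protocol that is a computational $(\alpha,p,q)$-WEC.

Item 1 is from [Wul09]. Item 2 combines it with the computational amplification of [Wul07], as discussed in [Wul09, Section 6]. Both items are stated and used in this form in [HMSTY25].

## 5 Oblivious Transfer from DP Inner Product

From now on, $n$ and $\ell$ are integers and $\varepsilon,\delta\ge0$ satisfy
$$1\le\ell\le10^{-6}e^{-3\varepsilon/2}n^{1/4}\qquad\text{and}\qquad\delta\le n^{-1/2}.\tag{1}$$

### 5.1 Information-Theoretic Case

**Theorem 5.1.** There is an oracle-aided PPT protocol $\Pi$, with parameters $n$ and $\ell$, for which the following holds under (1). If $C$ is a uniform, $(\varepsilon,\delta)$-DP, $(\ell,0.99)$-accurate channel, then $\Pi^C$ is a semi-honest statistically secure OT.

The work lies in the next lemma, which covers both cases and is proved in Section 6.

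**Lemma 5.2.** There is an oracle-aided PPT protocol $\Gamma$, with parameters $n$ and $\ell$, for which the following holds under (1), in the information-theoretic case and in the computational case. If $C$ is a uniform, $(\varepsilon,\delta)$-private, $(\ell,0.99)$-accurate channel, then $\Gamma^C$ is a $(0.02,\,0.001,\,0.01)$-WEC.

*Proof of Theorem 5.1.* Since $44\cdot(0.02+0.001)=0.924<0.99$, Item 1 of Theorem 4.5 applies to $\Gamma^C$. ∎

### 5.2 Computational Case

**Theorem 5.3 (Theorem 1.3, formal).** There is an oracle-aided PPT protocol $\Pi$, with parameters $n$ and $\ell$, for which the following holds. Let $n,\ell,\varepsilon,\delta$ be functions of $\kappa$ that satisfy (1), with $n$ and $\ell$ polynomially bounded and computable in time $\mathrm{poly}(\kappa)$. If $\Psi$ is an $(\varepsilon,\delta)$-CDP, $(\ell,0.99)$-accurate PPT protocol, then $\Pi^\Psi$ is a semi-honest computationally secure OT.

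*Proof.* Run $\Gamma$, implementing its channel by an execution of $\Psi$ on uniform inputs. By Lemma 5.2, this PPT protocol is a computational $(0.02,0.001,0.01)$-WEC. Item 2 of Theorem 4.5 applies to it. ∎

**Corollary 5.4.** Under the hypotheses of Theorem 5.3, there is an OT protocol that is secure against malicious PPT adversaries.

*Proof.* Semi-honest OT gives one-way functions [IL89], and these suffice for the compiler of [GMW87]. ∎

**Remark 5.5 (Recovering the theorems of [HMSTY25]).** Their formal statements assume large $n$, $\varepsilon\le\log^{0.9}n$, $\delta\le1/(3n)$, and error at most $c_2e^{-c_1\varepsilon}n^{1/6}$ with probability $0.999$, for some constants $c_1,c_2>0$. In that range $e^{3\varepsilon/2}=n^{o(1)}$, so $\ell=\lceil n^{1/6}\rceil$ satisfies (1) for large $n$. Theorems 5.1 and 5.3 therefore give their statements with $c_1=c_2=1$.

**Remark 5.6 (Uniformity).** Every algorithm built in Section 6 is uniform and uses the adversary only as an oracle. Advice appears only in Proposition 4.3, to name the neighboring inputs under attack, and there a uniformly random pair of neighbors suffices. Thus, as in [HMSTY25], privacy against uniform distinguishers that are told this pair gives OT against uniform adversaries.

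## 6 WEC from DP Inner Product (Proof of Lemma 5.2)

Set
$$L=100\ell,\qquad k=\big\lceil(\ell^2n)^{1/3}\big\rceil,\qquad\phi(t)=(-1)^{\lfloor t/L\rfloor}.$$
Note that $\phi(t+L)=-\phi(t)$. By (1) we have $e^\varepsilon\ell^{2/3}n^{-1/6}\le10^{-4}$, and therefore
$$\frac{e^\varepsilon k}{\sqrt n}\le2\cdot10^{-4}\qquad\text{and}\qquad\frac{e^\varepsilon\ell}{\sqrt k}\le10^{-4}.\tag{2}$$
In particular, $k\le n$.

> **Protocol 6.1 ($\Gamma=(\mathsf A,\mathsf B)$).**
>
> *Oracle:* a uniform channel $C$.
>
> 1. The parties call $C$. Party $\mathsf A$ receives $(x,u)$ and party $\mathsf B$ receives $(y,v)$.
> 2. $\mathsf B$ forms $\bar y$ from $y$ by replacing each entry with $0$, independently with probability $1/2$. He samples $b\gets\{0,1\}$.
>    - If $b=0$, he sets $\widehat y=\bar y$.
>    - If $b=1$, he samples a uniform $k$-element set $H\subseteq[n]$ and $s\gets\{-1,1\}^k$, and sets $\widehat y_H=s$ and $\widehat y_{-H}=\bar y_{-H}$.
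> 3. $\mathsf B$ samples $\tau\gets[2L]$ and sends $(\widehat y,\tau)$.
> 4. $\mathsf A$ sends $x_i$ for every $i$ with $\widehat y_i=0$, and outputs $\phi(\langle x,\widehat y\rangle+\tau)$.
> 5. If $b=1$, then $\mathsf B$ outputs $\bot$. Otherwise he outputs $\phi\big(\mathrm{out}(v)-\sum_{i:\widehat y_i=0}x_iy_i+\tau\big)$.

Let $C$ be as in Lemma 5.2, and let $X,U,Y,V,\bar Y,\widehat Y,O_A,O_B$ denote the values in a random execution. The random erasure property is immediate. The other three properties of a WEC are Claims 6.2, 6.4 and 6.5.

**Claim 6.2 (Agreement).** $\Pr[O_A\ne O_B\mid b=0]\le0.02$.

*Proof.* When $b=0$, we have $\langle x,\widehat y\rangle=\langle x,y\rangle-\sum_{i:\widehat y_i=0}x_iy_i$. So, except with probability $0.01$, the two arguments of $\phi$ are $t+\tau$ and $t'+\tau$ for some $t\le t'\le t+\ell$ that do not depend on $\tau$. The outputs then differ only if adding $\tau$ moves one of the at most $\ell$ integers in $(t,t']$ to a multiple of $L$. This has probability at most $\ell/L=0.01$. ∎

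### 6.1 The Correlation Lemma

For an algorithm $F(z,w,s)$ with $z,s\in\{-1,1\}^m$, define
$$\widehat F_i(z,w)=\mathrm E[S_i\cdot F(z,w,S)],$$
where the expectation is over $S\gets\{-1,1\}^m$ and the coins of $F$.

**Lemma 6.3.** Let $(Z,W)$ be $(\varepsilon,\delta)$-private, with $Z\in\{-1,1\}^m$ and $\delta\le1/\sqrt m$. For $I\gets[m]$ and every admissible $F$ with outputs in $[-1,1]$,
$$\mathrm E\,\big|\widehat F_I(Z^{(I)},W)\big|\le\frac{3e^\varepsilon}{\sqrt m}.$$

*Proof.* Let $\mathsf T(i,z,w)$ draw $m$ independent samples of $S_i\cdot F(z,w,S)$ and output the absolute value of their average. The average has mean $\widehat F_i(z,w)$ and variance at most $1/m$, so
$$|\widehat F_i(z,w)|\le\mathrm E[\mathsf T(i,z,w)]\qquad\text{and}\qquad\mathrm E[\mathsf T(i,z,w)^2]\le\widehat F_i(z,w)^2+\frac1m.$$
The random variables $S_1,\dots,S_m$ are orthonormal, so Bessel's inequality gives $\sum_i\widehat F_i(z,w)^2\le1$ for every $(z,w)$. Hence $\mathrm E[\mathsf T(I,Z,W)^2]\le2/m$. By privacy and Cauchy–Schwarz,
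$$\mathrm E\,\big|\widehat F_I(Z^{(I)},W)\big|\le\mathrm E[\mathsf T(I,Z^{(I)},W)]\le e^\varepsilon\sqrt{2/m}+\delta\le\frac{3e^\varepsilon}{\sqrt m}.\qquad∎$$

### 6.2 B's Security

The view of $\mathsf A$ is $(U,\widehat Y,\tau)$. The offset $\tau$ is independent of $(U,\widehat Y,b)$, so we count it among the coins of the distinguisher.

**Claim 6.4.** Every admissible $\mathsf D$ with outputs in $\{0,1\}$ satisfies
$$\big|\mathrm E[\mathsf D(U,\widehat Y)\mid b=1]-\mathrm E[\mathsf D(U,\widehat Y)\mid b=0]\big|\le0.001.$$

*Proof.* Let $N$ be the randomized map that overwrites one uniformly chosen entry of a vector with a uniform sign.

**One overwrite.** Let $I\gets[n]$. For $c\in\{-1,0,1\}$, let $\mu_c$ be the probability that $\mathsf D$ accepts $(U,\bar Y)$ after the $I$-th entry of $\bar Y$ is replaced by $cY_I$. The entries of $\bar Y$ are zeroed independently, so
$$\mathrm E[\mathsf D(U,\bar Y)]=\frac{\mu_1+\mu_0}2\qquad\text{and}\qquad\mathrm E[\mathsf D(U,N(\bar Y))]=\frac{\mu_1+\mu_{-1}}2.$$
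Let $F(z,u,s)=\mathsf D(u,z')$, where $z'$ is $z$ with a zero in each position $j$ that has $s_j=-1$. For $z=Y^{(I)}$, the $I$-th entry of $z'$ is $-Y_I$ if $s_I=1$, and is $0$ otherwise. Thus
$$\mathrm E\big[\widehat F_I(Y^{(I)},U)\big]=\frac{\mu_{-1}-\mu_0}2,$$
which is the difference between the two expectations above. Lemma 6.3, applied to the private pair $(Y,U)$, gives
$$\big|\mathrm E[\mathsf D(U,N(\bar Y))]-\mathrm E[\mathsf D(U,\bar Y)]\big|\le\frac{3e^\varepsilon}{\sqrt n}.\tag{3}$$

**Many overwrites.** Inequality (3) holds for every admissible distinguisher. Apply it to $\mathsf D'(u,a)=\mathsf D(u,N^j(a))$, where $j\gets\{0,\dots,k-1\}$ and $N^j$ denotes $j$ independent applications of $N$. The sum over $j$ telescopes, giving
$$\big|\mathrm E[\mathsf D(U,N^k(\bar Y))]-\mathrm E[\mathsf D(U,\bar Y)]\big|\le\frac{3e^\varepsilon k}{\sqrt n}.$$
The $k$ positions chosen by $N^k$ are distinct except with probability at most $k^2/n$. Conditioned on their being distinct, $(U,N^k(\bar Y))$ is distributed as $(U,\widehat Y)$ given $b=1$. Also, $(U,\bar Y)$ is distributed as $(U,\widehat Y)$ given $b=0$. The advantage of $\mathsf D$ is therefore at most $3e^\varepsilon k/\sqrt n+k^2/n$, which is below $0.001$ by (2). ∎

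### 6.3 A's Security

Throughout this subsection we condition on $b=1$. Let
$$Z=X_H,\qquad S=\widehat Y_H,\qquad W=(V,H,X_{-H},\bar Y,\tau).$$
The vector $S$ is uniform in $\{-1,1\}^k$ and independent of $(Z,W)$. Since $\widehat Y$ has no zeros in $H$, party $\mathsf A$ sends no entry of $Z$. So the view of $\mathsf B$ is an efficient function of $(W,S)$. Moreover,
$$O_A=\phi\big(\langle Z,S\rangle+\theta(W)\big),\qquad\text{where }\ \theta(W)=\langle X_{-H},\bar Y_{-H}\rangle+\tau.$$

The pair $(Z,W)$ is $(\varepsilon,\delta)$-private. To see this, take a test $\mathsf T$ for $(Z,W)$ and define a test $\mathsf T'(i,x,v)$ for $(X,V)$ as follows. It picks a uniform $k$-element set $H$ containing $i$, lets $j$ be the rank of $i$ in $H$, samples $\bar y$ and $\tau$ as $\mathsf B$ does, and outputs $\mathsf T(j,x_H,(v,H,x_{-H},\bar y,\tau))$. When $i$ is uniform, $H$ and $j$ are uniform and independent. Flipping $x_i$ flips the $j$-th entry of $x_H$ and changes no other argument of $\mathsf T$. So the inequality of Definition 4.2 for $\mathsf T$ is the same as the inequality for $\mathsf T'$, which holds by Proposition 4.3.

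The next claim is $\mathsf A$'s security with $q=0.01$.

**Claim 6.5.** Every admissible $\mathsf P$ with outputs in $\{-1,1\}$ satisfies $\mathrm E[\mathsf P(W,S)\cdot O_A]\le0.01$.

*Proof.* **One shift.** Let $G(w,s,t)$ be any admissible algorithm with outputs in $[-1,1]$, and write $G_\pm=G(W,S,\langle Z,S\rangle\pm2)$. We show that
$$\big|\mathrm E[G_--G_+]\big|\le\frac{8e^\varepsilon}{\sqrt k}.\tag{4}$$
Let $F(z,w,s)=G(w,s,\langle z,s\rangle)$, let $J\gets[k]$, and let $\sigma=Z_JS_J$. Then $\langle Z^{(J)},S\rangle=\langle Z,S\rangle-2\sigma$. Using the same coins in every run of $G$, and checking the two cases $\sigma=\pm1$, we get
$$G_--G_+=2\sigma\,F(Z^{(J)},W,S)-\sigma\,(G_-+G_+).$$
The first term on the right has expectation $2\,\mathrm E[Z_J\widehat F_J(Z^{(J)},W)]$. Since $\delta\le1/\sqrt n\le1/\sqrt k$, Lemma 6.3 bounds its absolute value by $6e^\varepsilon/\sqrt k$.

In the second term only $\sigma$ depends on $J$, and its average over $J$ is $\langle Z,S\rangle/k$. Since $\mathrm E[\langle Z,S\rangle^2]=k$, the expectation of this term has absolute value at most $2\,\mathrm E|\langle Z,S\rangle|/k\le2/\sqrt k$. This proves (4).

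**Many shifts.** Apply (4) to
$$G(w,s,t)=\mathsf P(w,s)\cdot\frac4L\sum_{j=0}^{L/4-1}\phi\big(t+\theta(w)+4j+2\big).$$
The difference $G_--G_+$ telescopes. Writing $t^*=\langle Z,S\rangle+\theta(W)$, we have
$$G_--G_+=\mathsf P(W,S)\cdot\frac4L\big(\phi(t^*)-\phi(t^*+L)\big)=\frac8L\cdot\mathsf P(W,S)\cdot O_A.$$
Hence $\mathrm E[\mathsf P(W,S)\cdot O_A]\le e^\varepsilon L/\sqrt k$, which is at most $0.01$ by (2). ∎

By Claims 6.2, 6.4 and 6.5, $\Gamma^C$ is a $(0.02,0.001,0.01)$-WEC. This proves Lemma 5.2. ∎

## References

- **[AK26]** D. Alabi and E. T. Khabiboulline. Quantum advantage for two-party differential privacy. arXiv:2610.02113, 2026.
- **[BNO08]** A. Beimel, K. Nissim and E. Omri. Distributed private data analysis: Simultaneously solving how and what. CRYPTO 2008.
- **[DMNS06]** C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
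- **[GKMPS16]** V. Goyal, D. Khurana, I. Mironov, O. Pandey and A. Sahai. Do distributed differentially-private protocols require oblivious transfer? ICALP 2016.
- **[GL89]** O. Goldreich and L. A. Levin. A hard-core predicate for all one-way functions. STOC 1989.
- **[GMPS13]** V. Goyal, I. Mironov, O. Pandey and A. Sahai. Accuracy-privacy tradeoffs for two-party differentially private protocols. CRYPTO 2013.
- **[GMW87]** O. Goldreich, S. Micali and A. Wigderson. How to play any mental game. STOC 1987.
- **[HMSS19]** I. Haitner, N. Mazor, R. Shaltiel and J. Silbak. Channels of small log-ratio leakage and characterization of two-party differentially private computation. TCC 2019. arXiv:2105.00770.
- **[HMST22]** I. Haitner, N. Mazor, J. Silbak and E. Tsfadia. On the complexity of two-party differential privacy. STOC 2022. arXiv:2108.07664.
- **[HMSTY25]** I. Haitner, N. Mazor, J. Silbak, E. Tsfadia and C. Yan. Computationally differentially private inner-product protocols imply oblivious transfer. CRYPTO 2025. arXiv:2502.15629.
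- **[IL89]** R. Impagliazzo and M. Luby. One-way functions are essential for complexity based cryptography. FOCS 1989.
- **[MMPRTV10]** A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar and S. Vadhan. The limits of two-party differential privacy. FOCS 2010.
- **[MPRV09]** I. Mironov, O. Pandey, O. Reingold and S. Vadhan. Computational differential privacy. CRYPTO 2009.
- **[Wul07]** J. Wullschleger. Oblivious-transfer amplification. EUROCRYPT 2007. Thesis version: arXiv:cs/0608076.
- **[Wul09]** J. Wullschleger. Oblivious transfer from weak noisy channels. TCC 2009. Cryptology ePrint Archive, Report 2008/420.
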